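# Efficient and Robust Classification of Product Mixtures under Sparse Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier can often be fooled by overwriting a few coordinates of its input. Truncation is known to be an asymptotically optimal defense against such $\ell_0$ attacks when each of two classes is a single Gaussian with diagonal covariance. The data on which it is used, however, have many classes, many modes per class, and dependent features. We consider arbitrary labeled mixtures of $m$ product distributions, with no assumption on their separation, weights, or number of classes. From the parameters of the mixture, we construct in polynomial time a classifier whose robust error at budget $k$ is at most that of the best possible classifier at budget $m^{o(1)}k$, plus any fixed $\delta>0$. The factor $m^{o(1)}$ does not depend on the dimension. In particular, for every mixture of polynomially many diagonal Gaussians, an efficient classifier attains the optimal exponent of the adversary's budget.

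## 1 Introduction

Accurate classifiers can fail under small, deliberate changes to their input [1]. In a sparse, or $\ell_0$, attack the change is confined to $k$ of the $d$ coordinates, which may be overwritten with any values [2]. One would like to know how much robustness a data distribution allows, and whether an efficient classifier can attain it. For two classes, optimal transport answers the first question [3]. The answer to the second can be negative: under cryptographic assumptions, some tasks have robust classifiers but no efficient ones [4]. General-purpose algorithms [5] enumerate the corruptions of an input, of which there are at least $\binom dk$.

Delgosha, Hassani and Pedarsani [6] gave a positive answer for two Gaussians with a common diagonal covariance, by filtering out fragile coordinates and truncating an inner product. Beliaev, Delgosha, Hassani and Pedarsani [7] showed that in this model the best truncated linear classifier loses only a factor $O(\log^2 d)$ in budget. Later work treated i.i.d. non-Gaussian noise [8] and generalization [9]. In all of these optimality results, each class is a single product distribution.

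The authors of [7] also placed truncation inside neural networks and reported large gains on MNIST and CIFAR, whose classes are far from being single product distributions. The existing guarantees for richer data are of a different kind. They require the classes to be localized in separated regions [10, 11], certify a given classifier without comparing it to the optimum [12], or restrict where corruptions may occur [13].

In this paper we prove efficient asymptotic optimality for **all mixtures of polynomially many product distributions**. These include Gaussian mixtures with a different diagonal covariance in each component, latent class models, and any finite data set observed through independent noise. To our knowledge, no such result was known even for mixtures of spherical Gaussians.

The difficulty is that the component generating an input need not be identifiable. The posterior may be spread over many components, with the label decided by their aggregate weight. Selecting one nearby component, as in robust or private hypothesis selection [14, 15], therefore does not give the optimal error. Truncating each likelihood separately also runs into an obstacle: the part cut from the true component is still present in the data, and it biases the likelihoods of the others.

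We remove this bias with a filter that depends on the input. The classifier draws lists of plausible components at increasing truncation levels. The identity of the component has entropy at most $\log m$, so a typical list adds little to the earlier ones. We show that the earlier lists then locate essentially all the features responsible for the bias. The classifier erases these features and applies Bayes' rule, accounting for how the filter was chosen.

Several ingredients are borrowed. Capped likelihood ratios are due to Huber [16], and they give optimal private tests [17]. We use the exponential mechanism [18], the link between privacy and robustness [19], and ball growing [20]. The entropy argument is in the spirit of pinning and entropy decrement arguments [21, 22], and we control the effect of a data-dependent choice as in [23]. The implementation uses Slepian–Stein interpolation [24] and log-concave integration [25, 26].

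## 2 Problem Setup

Inputs lie in $[q]^d$; Gaussian inputs are treated in Corollary 1. A *labeled product mixture* consists of weights $a_1,\dots,a_m$, product distributions $P_j=\bigotimes_i p_{j,i}$, and labels $y_j\in\mathcal Y$, where $|\mathcal Y|\le m$. An example is generated by drawing $J\sim a$ and $x\sim P_J$, and its label is $y_J$. The algorithm is given these parameters.

Let $\|x-x'\|_0$ be the number of coordinates where $x$ and $x'$ differ, and let $\mathcal B_0(x,k)=\{x':\|x-x'\|_0\le k\}$. The *robust error* of a classifier $\mathcal C$ and the *optimal robust error* are
$$
\mathcal L(\mathcal C,k)=\mathbb P\big(\exists\,x'\in\mathcal B_0(x,k):\ \mathcal C(x')\ne y_J\big),\qquad \mathcal L^*(k)=\inf_{\mathcal C}\mathcal L(\mathcal C,k).
$$
The infimum is over all classifiers, efficient or not. The adversary knows $\mathcal C$ and has unlimited computing power.

We call a positive function $f$ *$\lambda$-stable* if $f(x)\le e^{\lambda}f(x')$ whenever $\|x-x'\|_0=1$. If also $f\le1$, then $f$ is $\lambda$-Lipschitz. Logarithms are natural, and the constants in $O(\cdot)$ are absolute unless indicated.

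## 3 The Proposed Algorithm

Fix a budget $k\ge1$ and an accuracy parameter $0<\eta\le10^{-4}$. We use the parameters
$$
\Lambda=\log(m/\eta),\quad A=\Lambda/\eta,\quad N=\lceil\Lambda^{1/6}\rceil,\quad H=\lceil\Lambda^{2/3}/\eta\rceil,\quad \zeta=A^{-20}e^{-66\Lambda^{1/3}},
$$
$$
T=\lceil e^{500\Lambda^{2/3}}/\zeta\rceil,\quad T_*=N(T+1),\quad G=10T_*(2A^4)^{H+1}/\zeta,\quad \Theta=Ge^{(\Lambda/N+1)/\eta},\quad \Gamma=\Theta G^N .
$$
Here $N$ is the number of rounds, $H$ the number of candidate levels in a round, $T$ the length of a list, and $G$ the ratio between the levels of successive rounds. Note that $T_*$ is polynomial in $m/\eta$, and that
$$
\Gamma\ge (T_*+1)\Lambda+A^4,\qquad \log\Gamma=O\big(\eta^{-1}\Lambda^{5/6}\log A\big).\tag{1}
$$

### 3.1 Truncation

Let $r=\bigotimes_i r_i$ be a product distribution with positive marginals. We also view $r$ as a measure on the set of *features* $\Omega=[d]\times[q]$, with mass $r_i(\omega)$ at $(i,\omega)$. For functions on $\Omega$, the symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(r)$, and $\|\cdot\|_1$ refers to $L^1(r)$.

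The orthogonal projection $\Pi$ subtracts from each $v(i,\cdot)$ its mean under $r_i$, and $v$ is *centered* if $\Pi v=v$. We write $v[x]=\sum_i v(i,x_i)$. A centered $v$ with $|v|\le1/2$ defines the product distribution
$$
Q_v(x)=\prod_i r_i(x_i)\big(1+v(i,x_i)\big).
$$
Under $Q_v$, the mean of $(\Pi u)[x]$ is $\langle u,v\rangle$. Thus $v$ plays the role of a Gaussian mean. We call a mixture *bounded* if its components are $Q_{\phi_j}$ with $\|\phi_j\|\le A^2$.

We truncate by capping values, whereas [7] drops the extreme terms. Let $\mathrm{cl}_\tau v=\max(-\tau,\min(\tau,v))$. At level $\tau$, define
$$
u_j=\Pi\,\mathrm{cl}_\tau\phi_j,\qquad s_j=\phi_j-\mathrm{cl}_\tau\phi_j,\qquad \sigma_j=(|\phi_j|-\tau/2)_+ .
$$
So $u_j$ is the truncated component, $s_j$ is the part cut off, and $\sigma_j$ is a slightly larger envelope of that part. Since $(a-t)_+\le a^2/(4t)$,
$$
\phi_j-u_j=\Pi s_j,\quad |u_j|\le2\tau,\quad |s_j|\le\sigma_j,\quad \|u_j\|,\|\sigma_j\|\le A^2,\quad \|\sigma_j\|_1\le \frac{A^4}{2\tau}.\tag{2}
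$$

### 3.2 Reports

Consider a bounded mixture and a target stability $0<\lambda\le1$. Draw $h\in[H]$ uniformly, and for $n\in[N]$ set
$$
t_n=\lambda\Gamma^{-12}G^{\,n-N},\qquad \tau_n=t_n(2A^4)^{-h}.
$$
All these levels lie in $[\lambda\Gamma^{-13},\lambda\Gamma^{-12}]$. Given an input $x$, the *report* $M_n=(c,l_1,\dots,l_T)$ is drawn as follows, independently for each $n$.

1. With $v_j=\mathrm{cl}_{t_n}\phi_j$, draw an *anchor* $c$ with probability proportional to $\exp\big(\tfrac14(\Pi v_c)[x]-\tfrac18\|v_c\|^2\big)$.
2. With $u_j,s_j$ taken at level $\tau_n$, draw $l_1,\dots,l_T$ independently from
$$
\tilde\pi_l\ \propto\ a_l\,Q_{u_l}(x)\,e^{-\langle u_l,s_c\rangle}\,\mathbf 1\big[\|u_l-u_c\|\le42\sqrt\Lambda\big].\tag{3}
$$

The exponential factor in (3) uses the anchor to cancel most of the bias caused by truncation.

### 3.3 Filtering and Voting

Draw $n\in[N]$ uniformly and keep the *transcript* $M=(M_1,\dots,M_{n-1})$. Write $w(M\mid x)$ for its probability given $h,n,x$. The set of possible transcripts does not depend on $x$ and has at most $m^{T_*}$ elements. From now on $\tau=\tau_n$, the functions $u_j,s_j,\sigma_j$ are taken at this level, and we suppress the dependence on $h,n$.

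Let $\bar\sigma=\mathbb E[\sigma_J\mid M]$, where $J\sim a$, $x\sim Q_{\phi_J}$ and $M\sim w(\cdot\mid x)$. Choose a *mask* $S=S(M)\subseteq\Omega$ by any fixed rule satisfying
$$
\{\bar\sigma>\tau/\Theta\}\subseteq S\subseteq\{\bar\sigma>\tau/(2\Theta)\}.\tag{4}
$$
By (2) and Markov's inequality,
$$
r(S)\le\Theta A^4/\tau^2\le\Gamma/\tau^2.\tag{5}
$$

Let $S_i=\{\omega:(i,\omega)\in S\}$. We erase the masked features by a channel $K=K_S$ that acts independently on each coordinate:
$$
K_i(\omega'\mid\omega)=\begin{cases}r_i(\omega')&\text{if }\omega\in S_i\text{ or }\omega'\in S_i,\\ 1-r_i(S_i)&\text{if }\omega'=\omega\notin S_i,\\ 0&\text{otherwise.}\end{cases}
$$
Each $K_i$ is reversible with respect to $r_i$. Hence $K$ acts on functions on $\Omega$ as a self-adjoint contraction of $L^2(r)$, does not increase the supremum norm, and turns $Q_v$ into $Q_{Kv}$. If $v$ is centered, then $Kv$ is centered and **vanishes on $S$**.

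Draw $z\sim K(\cdot\mid x)$ and form the probability vectors
$$
\beta_l(M,z)\ \propto\ a_l\sum_{x^\circ}Q_{u_l}(x^\circ)\,w(M\mid x^\circ)\,K(z\mid x^\circ),\qquad \chi_y(M,z)\ \propto\ \exp\Big(A\sum_{l:\,y_l=y}\beta_l(M,z)\Big).\tag{6}
$$
The vector $\beta$ is the posterior that would be correct if the input came from the truncated components, and $\chi$ is a soft vote for its most likely label. The *score* of label $y$ is
$$
g_y(x)=(1-\eta)\,\mathbb E\big[\chi_y(M,z)\mid x\big]+\eta/|\mathcal Y|,
$$
where the expectation is over $h,n,M,z$.

### 3.4 The Classifier

A general mixture is first split into clusters, each of which is close in Hamming distance to a bounded mixture. Truncated pairwise tests route the input to a cluster (Lemma 7). We then compute an approximation $\hat g$ of that cluster's score, with $\lambda=\eta/(8kA^4)$, and output
$$
\mathcal C(x)=\arg\max_y\ \hat g_y(x)/E_y .
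$$
The $E_y$ are independent standard exponential variables. They and the random bits used by $\hat g$ are drawn once, so the resulting classifier is deterministic and can be revealed to the adversary.

## 4 Theoretical Framework

Our first result says that, on a bounded mixture, the score competes with every robust classifier. Running times count arithmetic operations, and "polynomial" means polynomial in $m,d,q$ and the inverse accuracy.

**Theorem 1.** *For every bounded mixture with at most $m$ components, every $0<\lambda\le1$ and every mask rule satisfying (4), each $g_y$ is $\lambda$-stable and*
$$
\mathbb E\big[1-g_{y_J}(x)\big]\le\mathcal L^*(\Gamma^{15}/\lambda)+O(\eta).
$$

The proof is in Appendix A. Appendix C shows how to evaluate the score in polynomial time.

### 4.1 Asymptotic Optimality of the Algorithm

The main result removes every assumption on the mixture. It is proved in Appendix B.

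**Theorem 2.** *There is a randomized polynomial-time algorithm that, given a labeled mixture of $m$ product distributions on $[q]^d$, a budget $1\le k\le d$ and $0<\delta\le1/2$, outputs a deterministic polynomial-time classifier $\mathcal C$ with*
$$
\mathbb E\,\mathcal L(\mathcal C,k)\le\mathcal L^*(Lk)+\delta,\qquad \log L=O\!\left(\frac1\delta\Big(\log\frac m\delta\Big)^{5/6}\log\frac{\log (m/\delta)}{\delta}\right).
$$
*The expectation is over the algorithm's random choices. The factor $L$ is independent of $d$, $q$, $k$ and the parameters of the components, and $L=m^{o(1)}$ for fixed $\delta$.*

To state this in the optimality criterion of [7], let $k^*(\varepsilon)$ be the largest $k\le d$ with $\mathcal L^*(k)\le\varepsilon$. Let $k^{\rm Alg}(\varepsilon)$ be the largest $k\le d$ at which our algorithm, run with accuracy $c_1=(\log d)^{-1/12}$, has expected robust error at most $\varepsilon$. Put $\alpha^*=\log_d k^*$ and $\alpha^{\rm Alg}=\log_d k^{\rm Alg}$, with value $0$ when no positive budget qualifies.

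**Corollary 1.** *Theorem 2 also holds on $\mathbb R^d$ for mixtures of Gaussians with arbitrary means and arbitrary positive diagonal covariances. If $m\le d^{\,C}$ and $d$ is large, then for every $\varepsilon$,*
$$
\alpha^*(\varepsilon)\ \ge\ \alpha^{\rm Alg}(\varepsilon)\ \ge\ \alpha^*(\varepsilon-c_1)-c_2,\qquad c_2=O_C\!\left(\frac{\log\log d}{(\log d)^{1/12}}\right).
$$

This is the conclusion that [7, Theorem 2] reaches for two Gaussians, now for polynomially many components and classes.

Robust errors change by at most $\gamma$ when the law of $(x,y_J)$ changes by $\gamma$ in total variation. Running the algorithm on an estimated mixture therefore adds only $2\gamma$ to the bound. Near-optimal robust learning thus reduces, in polynomial time, to fitting a product mixture to clean labeled data.

Some loss in budget is necessary. Given a cubic graph, take one equally weighted point mass for each vertex, located at its edge-incidence vector and carrying its own label. Balls of radius $2$ meet exactly for adjacent vertices, so $m(1-\mathcal L^*(2))$ is the independence number (compare [27]). Theorem 2 with $L=1$ and $\delta=1/(4m)$ would then imply $\mathsf{NP}\subseteq\mathsf{BPP}$.

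We do not know whether $L$ can be made polylogarithmic in $m$, or whether the particular network of [7] has the same guarantee. Our constants are large, and we make no claim about practical performance.

## Appendix A: Proof of Theorem 1

We set up a coupling, state six lemmas, and deduce the theorem. The lemmas are proved at the end of this appendix. We repeatedly use the following consequence of $e^t\le1+t+t^2$ for $|t|\le1$: if the $X_i$ are independent and $|X_i|\le1$, then
$$
\mathbb E\exp\sum_i(X_i-\mathbb EX_i)\le\exp\sum_i\mathbb EX_i^2.\tag{7}
$$

Draw $h,n,J$ independently. Given these, draw $x\sim Q_{\phi_J}$ and $x^\circ\sim Q_{u_J}$, using independent maximal couplings of their coordinates. By (2),
$$
\mathbb E\big[\|x-x^\circ\|_0\mid h,n,J\big]=\tfrac12\|\Pi s_J\|_1\le A^4/\tau.\tag{8}
$$
Draw all $N$ reports from $x$. The classifier uses only $M=(M_1,\dots,M_{n-1})$, but the analysis also uses $M_n$. Pass $x$ and $x^\circ$ through $K_{S(M)}$ to obtain $z$ and $z^\circ$. We do this independently across coordinates, with $z_i=z_i^\circ$ whenever $x_i=x_i^\circ$. Call the resulting law $\mathbb P$.

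Let $\mathbb P^\circ$ be the law obtained when $M$ is instead drawn from $w(\cdot\mid x^\circ)$. Define the probability vector $\pi_l\propto a_lQ_{u_l}(x^\circ)$. Under $\mathbb P^\circ$, for fixed $h,n$, the posterior of $J$ given $(M,x^\circ)$ is $\pi$, and its posterior given $(M,z^\circ)$ is $\beta(M,z^\circ)$.

**Lemma 1.** *Let $\kappa=\zeta\tau/A^4$. We can write $\beta_l(M,z)\propto a_lQ_{Ku_l}(z)W_l(M,z)$ with each $W_l(M,\cdot)$ being $\kappa$-stable. Each $g_y$ is $\lambda$-stable. The laws of $(h,n,J,x,x^\circ,M,z,z^\circ)$ under $\mathbb P$ and $\mathbb P^\circ$ are within $\zeta$ in total variation.*

The next lemma identifies the bias caused by truncation. Put $\Delta_l=\langle K^2u_l,s_J\rangle$.

**Lemma 2.** *With $\mathbb P$-probability at least $1-\eta$, for every $l$,*
$$
\left|\log\frac{Q_{u_l}(x)/r(x)}{Q_{u_l}(x^\circ)/r(x^\circ)}-\langle u_l,s_J\rangle\right|\le\frac1\Gamma,\qquad \left|\log\frac{Q_{Ku_l}(z)/r(z)}{Q_{Ku_l}(z^\circ)/r(z^\circ)}-\Delta_l\right|\le\frac1\Gamma .
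$$

Let $c$ be the anchor of $M_n$, and let $b_j=\mathrm{cl}_{A^4\tau}\phi_j-\mathrm{cl}_{\tau/2}\phi_j$ be the part of $\phi_j$ near the truncation level.

**Lemma 3.** *With $\mathbb P$-probability at least $1-2\eta$,*
$$
\|u_J-u_c\|^2\le32\Lambda\qquad\text{and}\qquad\|b_J-b_c\|^2\le32\Lambda^{1/3}.
$$

The central step shows that, outside the mask, the part cut from the true component is of moderate size and is shared with almost none of the posterior.

**Lemma 4.** *With $\mathbb P$-probability $1-O(\eta)$,*
$$
\text{(a)}\quad 2\tau\|s_J\mathbf 1_{S^c}\|_1\le33\Lambda^{1/3},\qquad\qquad \text{(b)}\quad\sum_l\pi_l\,\langle\sigma_J\mathbf 1_{S^c},\sigma_l\rangle\le3\zeta A^4 .
$$

It follows that the bias has almost no effect on the posterior.

**Lemma 5.** *With $\mathbb P$-probability $1-O(\eta)$, we have $\sum_l|\beta_l(M,z)-\beta_l(M,z^\circ)|\le6A^{-5}$.*

Finally, truncation and masking destroy little that a sufficiently robust classifier could use. Put $k_1=\Gamma^{15}/\lambda$, so that $\tau k_1\ge\Gamma^2$.

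**Lemma 6.** *If the functions $f_y:[q]^d\to[0,1]$ are $1/k_1$-Lipschitz, then $\mathbb E^\circ f_{y_J}(z^\circ)\ge\mathbb Ef_{y_J}(x)-2\eta$.*

**Proof of Theorem 1.** Stability is part of Lemma 1. Let $\mathcal C^*$ be optimal at budget $k_1$, and let $B_y$ be the set of points whose entire ball of radius $k_1$ it labels $y$. Define
$$
f_y(x)=\big(1-\mathrm{dist}(x,B_y)/k_1\big)_+,
$$
with $f_y=0$ if $B_y$ is empty. These functions are $1/k_1$-Lipschitz, and $\mathbb Ef_{y_J}(x)\ge1-\mathcal L^*(k_1)$. Since $f_y(x)>0$ forces $\mathcal C^*(x)=y$, we also have $\sum_yf_y\le1$.

Write $\beta(y)=\sum_{l:y_l=y}\beta_l(M,z^\circ)$. The vector $\chi(M,z^\circ)$ maximizes $\sum_y\chi_y\beta(y)$ plus $1/A$ times the entropy of $\chi$. Hence
$$
\sum_y\chi_y(M,z^\circ)\beta(y)\ge\max_y\beta(y)-\frac{\log m}{A}\ge\sum_yf_y(z^\circ)\beta(y)-\eta .
$$
Under $\mathbb P^\circ$, the vector $\beta(M,z^\circ)$ is the true posterior. Taking expectations and using Lemma 6 gives
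$$
\mathbb E^\circ\chi_{y_J}(M,z^\circ)\ge1-\mathcal L^*(k_1)-3\eta .
$$
Replacing $\mathbb P^\circ$ by $\mathbb P$ costs at most $\zeta$. On the event of Lemma 5, replacing $z^\circ$ by $z$ changes each $\log\chi_y$ by at most $12A^{-4}\le\eta$. Thus $\mathbb E\chi_{y_J}(M,z)\ge1-\mathcal L^*(k_1)-O(\eta)$, and the definition of $g$ completes the proof. ∎

**Proof of Lemma 1.** Changing one input coordinate changes each anchor logit in round $n'$ by at most $t_{n'}/2$. After removing the common factor $r(x)$, it changes each logit in (3) by at most $5\tau_{n'}$. The transcript has at most $T_*$ draws, so $\log w(M\mid\cdot)$ changes by at most $10T_*t_n/G\le\kappa$. The total variation distance between $w(\cdot\mid x)$ and $w(\cdot\mid x^\circ)$ is therefore at most $\kappa\|x-x^\circ\|_0$. By (8), this has mean at most $\zeta$.

The factorization of $\beta$ holds with $W_l(M,z)$ equal to the expectation of $w(M\mid\cdot)$ under the product distribution whose $i$th marginal is
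$$
\omega\ \mapsto\ K_i(\omega\mid z_i)\,\frac{1+u_l(i,\omega)}{1+(Ku_l)(i,z_i)}.\tag{9}
$$
Changing $z_i$ changes only this marginal, so $W_l$ is $\kappa$-stable.

It follows that $Q_{Ku_l}W_l/r$ is $6\tau$-stable and that $\beta_l(M,\cdot)$ is $12\tau$-stable. Hence $\chi_y(M,\cdot)$ is $26A\tau$-stable. For a fixed $M$, the channel outputs of two neighboring inputs can be coupled to differ in at most one coordinate. For fixed $h,n$, the function $\sum_{M,z}w(M\mid x)K(z\mid x)\chi_y(M,z)$ is therefore $(\kappa+26A\tau)$-stable, and $\kappa+26A\tau\le\lambda$. Averaging and adding a positive constant preserve stability. ∎

**Proof of Lemma 2.** Fix $h,n,J,l$ and a deterministic set $S$, and let $z,z^\circ$ be the coupled outputs of $K_S$. With $v=K_Su_l$, put
$$
X_i=\log\big(1+v(i,z_i)\big)-\log\big(1+v(i,z_i^\circ)\big).
$$
These variables are independent, are bounded by $5\tau$ in absolute value, and vanish unless $x_i\ne x_i^\circ$. Moreover,
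$$
\mathbb E\big(v[z]-v[z^\circ]\big)=\langle K_Su_l,K_S\Pi s_J\rangle=\langle K_S^2u_l,s_J\rangle .
$$
Since $|\log(1+v)-v|\le4\tau^2$, (8) shows that $\sum_i\mathbb EX_i$ differs from this value by at most $8\tau A^4\le1/(2\Gamma)$. It also gives $\sum_i\mathbb EX_i^2\le25\tau A^4$.

Apply (7) to $\pm\theta X_i$, where $\theta=(5A^2\sqrt\tau)^{-1}\ge\Gamma^5$. The probability that $\sum_iX_i$ deviates from its mean by more than $1/(2\Gamma)$ is at most $2e^{1-\theta/(2\Gamma)}\le e^{-\Gamma^2}$.

We may draw the channel outputs for every $S$ before drawing $M$. Take a union bound over $l$, over the at most $m^{T_*}$ possible masks, and over $S=\emptyset$, for which $K_S$ is the identity. By (1), the total failure probability is at most $\eta$. ∎

**Proof of Lemma 3.** Fix $n$ and $J$, and let $v_j=\mathrm{cl}_{t_n}\phi_j$. The probability that the anchor equals a given $j$ is at most the expected exponential of the difference between the logits of $j$ and $J$. That difference has mean
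$$
\tfrac14\langle v_j-v_J,\phi_J-v_J\rangle-\tfrac18\|v_j-v_J\|^2 .
$$
The first term is nonpositive, since $(v_j-v_J)(\phi_J-v_J)\le0$ pointwise. By (7) and $1+\phi_J\le3/2$,
$$
\mathbb P(c=j\mid n,J)\le\exp\Big(\big(-\tfrac18+\tfrac3{32}\big)\|v_j-v_J\|^2\Big)=e^{-\|v_j-v_J\|^2/32}.
$$
Thus $\|v_J-v_c\|^2\le32\Lambda$ except with probability $me^{-\Lambda}=\eta$. The first claim follows because $u_j=\Pi\,\mathrm{cl}_\tau v_j$ and both operations are contractions.

Write $b_j^{(h)}$ to show the dependence on $h$. As $h$ varies, the intervals $[\tau/2,A^4\tau]$ have disjoint interiors and lie in $[0,t_n]$. Hence $\sum_h|b_J^{(h)}-b_c^{(h)}|\le|v_J-v_c|$ pointwise, and so
$$
\sum_h\|b_J^{(h)}-b_c^{(h)}\|^2\le\|v_J-v_c\|^2 .
$$
The index $h$ is independent of $(n,J,c)$. By Markov's inequality, $\|b_J-b_c\|^2\le32\Lambda/(\eta H)\le32\Lambda^{1/3}$ except with a further probability $\eta$. ∎

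**Proof of Lemma 4.** Say that $l$ *collides* with $J$ if $\langle\sigma_J\mathbf 1_{S^c},\sigma_l\rangle>\zeta$. Let $\mathcal H$ be the event that some entry of $M_n$, including its anchor, collides with $J$.

*Step 1: collisions are rare.* Fix $h,n$. For every fixed $l$, (2) and (4) give
$$
\mathbb E\big[\langle\sigma_J\mathbf 1_{S^c},\sigma_l\rangle\mid M\big]=\langle\bar\sigma\mathbf 1_{S^c},\sigma_l\rangle\le A^4/\Theta .
$$
If $J$ and $M_n$ were conditionally independent given $M$, then $\mathcal H$ would have probability at most
$$
\frac{(T+1)A^4}{\Theta\zeta}\le\frac G\Theta=e^{-(\Lambda/N+1)/\eta}.
$$
The relative entropy of the true law with respect to that conditionally independent law is $I(J;M_n\mid M)$. Data processing, applied to the indicator of $\mathcal H$, gives
$$
I(J;M_n\mid M)\ge\mathbb P(\mathcal H\mid h,n)\,\frac{\Lambda/N+1}{\eta}-\log2 .
$$
For each $h$, the chain rule bounds the sum of the left side over $n$ by $\log m\le\Lambda$. Averaging over $n$ and $h$ yields $\mathbb P(\mathcal H)\le\eta$.

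*Step 2: proof of (a).* Split $s_j=s_j'+s_j''$, where $s_j''=\phi_j-\mathrm{cl}_{A^4\tau}\phi_j$. Where $s_j'\ne0$, we have $|b_j|=|s_j'|+\tau/2$. From this and the definitions,
$$
\|s_j''\|_1\le\frac1{4\tau},\qquad 2\tau|s_j'|\le b_j^2,\qquad |s_j'-s_l'|\le|b_j-b_l|,\qquad |b_j|\le\sigma_j.\tag{10}
$$
Suppose that the conclusion of Lemma 3 holds and $\mathcal H$ fails. Then $c$ does not collide with $J$, so
$$
2\tau\|s_J\mathbf 1_{S^c}\|_1\le\|b_J\mathbf 1_{S^c}\|^2+\tfrac12\le\|b_J-b_c\|^2+2\zeta+\tfrac12\le33\Lambda^{1/3}.
$$

*Step 3: proof of (b).* Let $V=\{l:\|u_l-u_c\|\le42\sqrt\Lambda\}$. On the events of Lemmas 2 and 3, the distribution (3) is proportional on $V$ to $\pi_le^{\gamma_l}$, where
$$
|\gamma_l|\le|\langle u_l-u_c,s_J-s_c\rangle|+1\le42\sqrt\Lambda\,\|b_J-b_c\|+3\le250\Lambda^{2/3}.
$$
The middle inequality uses (10) and $|u_l-u_c|\le4\tau$. Hence $\tilde\pi_l\ge e^{-500\Lambda^{2/3}}\pi_l$ for $l\in V$.

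Suppose in addition that the members of $V$ colliding with $J$ have $\pi$-mass greater than $\zeta$. Their $\tilde\pi$-mass is then at least $1/T$, so the list contains one of them with conditional probability at least $1/2$. None of these suppositions involves $l_1,\dots,l_T$. By Step 1, they hold together with probability at most $2\eta$.

It remains to bound $\pi(V^c)$. For all $j,l$,
$$
\mathbb E\big[\pi_l\mathbf 1_{J=j}\mid h,n\big]\le\sum_x\min\big(a_jQ_{u_j}(x),a_lQ_{u_l}(x)\big)\le\sqrt{a_ja_l}\;e^{-\|u_j-u_l\|^2/12}.
$$
The last step uses the product formula for the Hellinger affinity and the bound $(\sqrt{1+u}-\sqrt{1+u'})^2\ge(u-u')^2/6$ for $|u|,|u'|\le1/2$.

Since $\sum_{j,l}\sqrt{a_ja_l}\le m$, the indices with $\|u_l-u_J\|>36\sqrt\Lambda$ have expected $\pi$-mass at most $me^{-108\Lambda}$. This is at most $\eta\zeta$, because $A\le e^{2\Lambda}$. Markov's inequality and Lemma 3 now give $\pi(V^c)\le\zeta$ with probability $1-O(\eta)$.

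Thus, with probability $1-O(\eta)$, the colliding indices have total $\pi$-mass at most $2\zeta$. Their inner products in (b) are at most $A^4$, and all the others are at most $\zeta$. This proves (b). ∎

**Proof of Lemma 5.** Let $\mathcal E$ be the event in Lemma 4(b). Fix $h,n$, and work first under $\mathbb P^\circ$. Set
$$
\psi=\mathbb E^\circ\big[\mathbf 1_{\mathcal E}\,\sigma_J\mathbf 1_{S^c}\mid M,x^\circ\big].
$$
Then $0\le\psi\le\sum_l\pi_l\sigma_l$, and therefore
$$
\mathbb E^\circ\|\psi\|^2=\mathbb E^\circ\big[\mathbf 1_{\mathcal E}\langle\sigma_J\mathbf 1_{S^c},\psi\rangle\big]\le3\zeta A^4 .
$$
Write $\beta_l^\circ=\beta_l(M,z^\circ)$. Because $K^2u_l$ vanishes on $S$,
$$
\bar\Delta:=\sum_l\beta_l^\circ|\Delta_l|\le\Big\langle\sigma_J\mathbf 1_{S^c},\ \sum_l\beta^\circ_l|K^2u_l|\Big\rangle .
$$
The second vector has norm at most $A^2$. It is a function of $(M,z^\circ)$, so it is conditionally independent of $J$ given $(M,x^\circ)$. Consequently,
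$$
\mathbb E^\circ[\mathbf 1_{\mathcal E}\bar\Delta]\le A^2\,\mathbb E^\circ\|\psi\|\le\sqrt3\,A^{-6}e^{-33\Lambda^{1/3}}.
$$
The event $\mathcal E\cap\{\bar\Delta>A^{-5}e^{-33\Lambda^{1/3}}\}$ thus has $\mathbb P^\circ$-probability at most $\eta$, and $\mathbb P$-probability at most $\eta+\zeta$.

Since $|K^2u_l|\le2\tau$, Lemma 4(a) gives $|\Delta_l|\le33\Lambda^{1/3}$ for every $l$. Using $|e^t-1|\le|t|e^{|t|}$, we conclude that with $\mathbb P$-probability $1-O(\eta)$,
$$
\sum_l\beta_l^\circ\,|e^{\Delta_l}-1|\le A^{-5}.
$$

By (8), $\kappa\|z-z^\circ\|_0\le\zeta/\eta$ except with probability $\eta$. Lemmas 1 and 2 then give $\beta_l(M,z)\propto\beta_l^\circ e^{\Delta_l+\epsilon_l}$, with $|\epsilon_l|\le1/\Gamma+\zeta/\eta\le A^{-5}$. This unnormalized vector is within $3A^{-5}$ of $\beta^\circ$ in $\ell_1$ distance. Normalizing at most doubles the distance. ∎

**Proof of Lemma 6.** Fix $h,n$. By (8), replacing $x$ by $x^\circ$ costs at most $A^4/(\tau k_1)\le\eta$. It remains to show that $\mathbb E^\circ F\le\eta$, where $F=f_{y_J}(x^\circ)-f_{y_J}(z^\circ)$.

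Consider the reference law under which $(J,M)$ is uniform over its possible values, $x^\circ\sim r$ independently, and $z^\circ\sim K_{S(M)}(\cdot\mid x^\circ)$. Since $\mathrm{KL}(Q_u\|r)\le\|u\|^2$, the relative entropy of the $\mathbb P^\circ$-law of $(J,M,x^\circ,z^\circ)$ with respect to this law is at most $(T_*+1)\log m+A^4\le\Gamma$.

Under the reference law and given $(J,M)$, the pairs $(x_i^\circ,z_i^\circ)$ are independent, and each is exchangeable by reversibility. The number $B$ of unequal pairs is a sum of independent indicators with mean at most $2r(S)$.

Given the unordered pairs, $F$ is a function of $B$ independent fair signs. It is odd, so its mean is zero, and flipping one sign changes it by at most $2/k_1$. Take $\theta=2\Gamma/\eta$, so that $\theta/k_1\le\tau/2$. The bounded differences inequality and (5) give
$$
\mathbb E_{\rm ref}\,e^{\theta F}\le\mathbb E_{\rm ref}\,e^{\theta^2B/(2k_1^2)}\le\mathbb E_{\rm ref}\,e^{\tau^2B/8}\le\mathbb E_{\rm ref}\,e^{\tau^2r(S)/2}\le e^{\Gamma}.
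$$
The Donsker–Varadhan inequality now yields $\mathbb E^\circ F\le(\Gamma+\Gamma)/\theta=\eta$. ∎

## Appendix B: Proof of Theorem 2

Mix each $p_{j,i}$ with the uniform distribution, giving the latter weight $\eta/d$. This changes every robust error by at most $\eta$, so we may assume that all marginals are positive. We need one further lemma, which is proved at the end of this appendix.

**Lemma 7.** *In polynomial time one can discard components of total weight at most $2\eta$, partition the rest into clusters, and construct a polynomial-time routing rule with the following properties.*

1. *For each retained $j$, with probability at least $1-\eta$ over $x\sim P_j$, every point of $\mathcal B_0(x,k)$ is routed to the cluster of $j$.*
2. *Each cluster has an explicit bounded mixture $(Q_{\phi_j})$, with its own reference $r$, such that $P_j$ and $Q_{\phi_j}$ can be coupled at expected Hamming distance at most $8kA^4$.*

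**Proof of Theorem 2.** Let $\lambda=\eta/(8kA^4)$ and $k_1=\Gamma^{15}/\lambda$. For a cluster $U$ of weight $a(U)$, let $\mathcal L_U^*$ and $g^U$ be the optimal robust error and the score of its bounded mixture, with weights $a_j/a(U)$.

The distance in the coupling of Lemma 7 exceeds $1/\lambda$ with probability at most $\eta$. Applying an optimal classifier for the original mixture to each bounded mixture therefore gives
$$
\sum_Ua(U)\,\mathcal L_U^*(k_1)\le\mathcal L^*(k_1+1/\lambda)+\eta .
$$
By stability, the same coupling changes the expected score by at most $\eta$. Theorem 1 then yields
$$
\sum_U\sum_{j\in U}a_j\,\mathbb E_{x\sim P_j}\big[1-g^U_{y_j}(x)\big]\le\mathcal L^*(k_1+1/\lambda)+O(\eta).\tag{11}
$$

By Lemma 8 below, except with probability $\eta$, each $\hat g_y^U$ is within a factor $e^{\pm\eta}$ of $g_y^U$ at all inputs. Since $\lambda k\le\eta$, it is then within a factor $e^{\pm2\eta}$ of $g_y^U(x)$ throughout $\mathcal B_0(x,k)$. If that ball is routed to $U$, all of it receives the label $y$ provided that
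$$
e^{-4\eta}g^U_y(x)/E_y>g^U_{y'}(x)/E_{y'}\qquad\text{for all }y'\ne y .
$$
Over the exponential variables, this event has probability
$$
\frac{e^{-4\eta}g^U_y(x)}{e^{-4\eta}g^U_y(x)+1-g^U_y(x)}\ge g^U_y(x)-4\eta .
$$
Together with (11) and Lemma 7, this shows that $\mathbb E\,\mathcal L(\mathcal C,k)\le\mathcal L^*(Lk)+O(\eta)$ for $L=8A^4(\Gamma^{15}+1)/\eta$. Take $\eta$ to be a sufficiently small constant multiple of $\delta$ and use (1). ∎

**Proof of Corollary 1.** Suppose that $p_{j,i}=\mathcal N(\mu_{j,i},\varsigma_{j,i}^2)$, and let $R$ be a large integer. Cut the $i$th axis at all points $\mu_{j,i}+\varsigma_{j,i}\nu/R$, for $j\in[m]$ and integers $|\nu|\le R^2$. This gives $O(mR^2)$ cells. Apply Theorem 2 to the cell indices. Quantization acts coordinatewise, so the robust error bound carries over to real inputs.

To compare the optimal errors, choose an independent uniform representative from each bounded cell, and any representative from each unbounded cell. Within $R$ standard deviations of $\mu_{j,i}$, the cells have width at most $\varsigma_{j,i}/R$, and the density has total variation at most $1/\varsigma_{j,i}$. The mass outside this range is at most $R^{-2}$. Replacing every coordinate by its random representative therefore changes $P_j$ by $O(d/R)$ in total variation.

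The map from cells to representatives sends Hamming balls into Hamming balls of the same radius. Composing it with any classifier on $\mathbb R^d$ shows that the quantized optimum exceeds $\mathcal L^*$ by at most $O(d/R)$. Taking $R$ of order $d/\delta$ proves the first claim.

For the second claim, the upper bound on $\alpha^{\rm Alg}$ is immediate. If $k^*(\varepsilon-c_1)\ge L$, apply Theorem 2 with $\delta=c_1$ and $k=\lfloor k^*(\varepsilon-c_1)/L\rfloor$. This gives the lower bound with $c_2=\log_d(2L)$, which has the stated order. Otherwise the lower bound is negative and holds trivially. ∎

**Proof of Lemma 7.** Put $t=1/(8k)$, and define
$$
\rho(p,p')=|p-p'|\min\Big(t,\frac{|p-p'|}{p+p'}\Big),\qquad D(j,l)=\sum_{i,\omega}\rho\big(p_{j,i}(\omega),p_{l,i}(\omega)\big).
$$

*Clusters.* Discard the components of weight less than $\eta/m$, and join $j$ and $l$ by an edge when $D(j,l)\le64\Lambda$. Choose a remaining vertex $j_0$, and grow a ball around it in the remaining graph until the next layer has at most $\eta$ times the weight of the ball. Make the ball a cluster, discard that layer, and repeat.

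The total discarded weight is at most $2\eta$, and no edge joins different clusters. Each ball has radius at most $\Lambda/\log(1+\eta)\le2A$.

*Routing.* Let
$$
\psi_{jl}(i,\cdot)=\mathrm{cl}_t\frac{p_{j,i}-p_{l,i}}{p_{j,i}+p_{l,i}},\qquad \Psi_{jl}(x)=\psi_{jl}[x]-\tfrac12\big(\mathbb E_{P_j}+\mathbb E_{P_l}\big)\psi_{jl}[x].
$$
Under $P_j$, the statistic $\Psi_{jl}$ has mean $D(j,l)/2$, and $\sum_i\mathbb E\,\psi_{jl}(i,x_i)^2\le D(j,l)$. Applying (7) to $-\psi_{jl}(i,x_i)/8$ gives
$$
P_j\big(\Psi_{jl}\le D(j,l)/4\big)\le e^{-D(j,l)/64}.
$$
Except with probability $me^{-\Lambda}=\eta$, we therefore have $\Psi_{jl}(x)>16\Lambda$ for every $l$ in another cluster. An attack changes each statistic by at most $2tk=1/4$.

Route an input to a cluster that contains some $j$ with $\Psi_{jl}>0$ for all $l$ in the other clusters, and route it arbitrarily if there is none. Since $\Psi_{lj}=-\Psi_{jl}$, at most one cluster qualifies. This proves the first property.

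*Boundedness.* In a chain of $n$ steps from $p$ to $p'$ through positive numbers, some step covers at least a $1/n$ fraction of the interval between $p$ and $p'$. The endpoints of the covered subinterval sum to at most $2(p+p')$, and $\rho$ increases when an interval is enlarged. The value of $\rho$ on that step is therefore at least $\rho(p,p')/(2n^2)$. Summing over features along a path of length at most $2A$ gives
$$
D(j,j_0)\le2(2A)^3\cdot64\Lambda\le A^4/3
$$
for every $j$ in the cluster centered at $j_0$.

Set $r=P_{j_0}$, $f(i,\omega)=p_{j,i}(\omega)/r_i(\omega)-1$, and $\phi_j=\Pi\,\mathrm{cl}_tf$. Then $|\phi_j|\le2t\le1/2$. Since $|f|/(2+f)\ge\min(|f|,1)/3$,
$$
\big\langle|f|,\min(t,|f|)\big\rangle\le3D(j,j_0)\le A^4 .
$$
The left side is at least $\|\phi_j\|^2$ and at least $t\|f-\mathrm{cl}_tf\|_1$. So the mixture is bounded, and the coordinatewise maximal coupling of $P_j$ and $Q_{\phi_j}$ has expected distance $\tfrac12\|\Pi(f-\mathrm{cl}_tf)\|_1\le A^4/t=8kA^4$. ∎

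## Appendix C: Implementation Details

Reports and channel outputs can be sampled directly. The mask (4) and the posterior (6), however, involve sums over $[q]^d$. We reduce these to Gaussian integrals and use the following special case of log-concave integration.

**Fact ([25, 26]).** *Let $U:\mathbb R^p\to\mathbb R$ be convex and $B$-Lipschitz, given by an evaluation oracle, and let $Z$ be standard Gaussian. Then $\mathbb E e^{-U(Z)}$ can be estimated within a factor $1\pm\epsilon$, with failure probability $\epsilon'$, in time polynomial in $p$, $B$, $1/\epsilon$ and $\log(1/\epsilon')$.*

**Lemma 8.** *For a bounded mixture, one can draw in polynomial time a deterministic polynomial-time procedure $\hat g$ with the following property. Except with probability $\eta/m$, there is a mask rule satisfying (4) whose score obeys $e^{-\eta}g_y(x)\le\hat g_y(x)\le e^{\eta}g_y(x)$ for all $x$ and $y$.*

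**Proof.** Fix $h,n$ and a transcript $M$. We first estimate $\mathbb E\,w(M\mid X)$ when $X$ has law $Q_{\phi_j}$, which is needed for the mask, or has the product law (9), which is needed for $W_l$.

*Structure of $w$.* We can write $w(M\mid x)=F(\Phi(x))$. Here $\Phi(x)$ is the vector of the at most $2Nm$ logits used in the reports, and $F$ is a product of at most $T_*$ softmax probabilities. In particular, $F$ is log-concave.

Each logit is a constant plus $\psi[x]$, where $\psi$ is $\tfrac14\Pi v_j$ or $\log(1+u_j)$ from an earlier round. Hence $|\psi|\le\tau$ and $\|\psi\|\le2A^2$. Under $Q_{\phi_j}$, the variance of a logit is at most $6A^4$.

The marginal (9) is at most $2K_i(\cdot\mid z_i)$. Under it, coordinate $i$ contributes variance at most $2\sum_\omega r_i(\omega)\psi(i,\omega)^2$ if $z_i\in S_i$, and at most $8\tau^2r_i(S_i)$ otherwise. By (5), every logit has variance at most $16\Gamma$ under either law, whatever the value of $z$.

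*Gaussian replacement.* Write $\Phi(X)=\bar\Phi+\sum_i\xi_i$, where the $\xi_i$ are independent, have mean zero, and satisfy $\|\xi_i\|_\infty\le2\tau$. Let $Y$ be an independent centered Gaussian vector with the same covariance as $\sum_i\xi_i$. Set
$$
Z_t=\bar\Phi+\sqrt t\sum_i\xi_i+\sqrt{1-t}\,Y,\qquad \varphi(t)=\mathbb EF(Z_t).
$$
Let $\xi_i'$ be independent copies of the $\xi_i$. Gaussian integration by parts in $Y$, together with Taylor's formula in each $\xi_i$, gives
$$
\varphi'(t)=\frac12\sum_i\int_0^1\mathbb E\Big(\nabla^2F\big(Z_t+\sqrt t(\theta\xi_i'-\xi_i)\big)-\nabla^2F(Z_t)\Big)[\xi_i',\xi_i']\,d\theta.\tag{12}
$$

If the $b$th draw in $M$ has outcome $l_b$ and softmax vector $\nu_b$, then
$$
\nabla^2F[\xi,\xi]=F\cdot\Big[\Big(\sum_b(\xi_{l_b}-\nu_b\cdot\xi)\Big)^2+\sum_b(\nu_b\cdot\xi)^2-\sum_b\nu_b\cdot\xi^2\Big],
$$
where $\xi^2$ is the entrywise square. This is a sum of at most $6T_*^2$ terms of the form $\pm F\,(\nu\cdot\xi)(\nu'\cdot\xi)$ or $-F\,\nu\cdot\xi^2$, in which $\nu,\nu'$ are point masses or softmax vectors.

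The shift in (12) has supremum norm at most $4\tau$. It therefore multiplies each coefficient $F\nu_l\nu'_{l'}$ or $F\nu_l$ by a factor within $e^{\pm4\tau(2T_*+4)}=1\pm O(T_*\tau)$. Now use $2|\xi_l\xi_{l'}|\le\xi_l^2+\xi_{l'}^2$, the independence of $\xi_i'$ and $Z_t$, and the variance bound. We obtain
$$
|\varphi'(t)|\le O(T_*^3\tau\Gamma)\,\varphi(t)\le\varphi(t)/\Gamma .
$$
Thus $\mathbb E\,w(M\mid X)=\varphi(1)$ is within a factor $e^{\pm1/\Gamma}$ of $\varphi(0)=\mathbb EF(\bar\Phi+Y)$.

The vector $\bar\Phi$ and the covariance of $Y$ are explicit sums over coordinates. Write $Y$ as a linear image of a standard Gaussian vector. As a function of that vector, $-\log F(\bar\Phi+Y)$ is convex and $2T_*\sqrt d$-Lipschitz, since each logit has variance at most $d$. By the Fact, we can estimate $\mathbb E\,w(M\mid X)$ within a factor $e^{\pm A^{-3}}$ in polynomial time, with exponentially small failure probability.

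*The mask and the score.* Fix one random seed for the estimates under the laws $Q_{\phi_j}$. The logarithm of the number of tuples $(h,n,M,j)$ is polynomial, so we can make all these estimates succeed simultaneously except with probability $\eta/(2m)$. They determine $\bar\sigma$ within a factor $\sqrt2$. Thresholding the estimate at $\tau/(\sqrt2\,\Theta)$ gives a deterministic mask rule satisfying (4).

For this rule, the estimates of $W_l$ determine each $\chi_y$ within a factor $e^{\pm6A^{-2}}$. Since $g_y\ge\eta/m$, averaging over polynomially many independent draws of $(h,n,M,z)$ estimates all the $g_y(x)$ within a factor $e^{\pm\eta}$, with failure probability at most $\eta q^{-d}/(2m)$. Fix the random bits for this step as well, and take a union bound over the $q^d$ inputs. ∎
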